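# The Critical Horizon of Hallucinated Adversarial Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far ahead HAMBO, the conservative policy evaluation method of Rothfuss et al. (2023), can see when data are unlimited. For Matérn Gaussian process models the answer can be a fixed number of steps, even on-policy and for stable dynamics. If $m$-dimensional data obey a smooth state constraint, the estimate converges to the true reward before step $2\nu/m$ and to the worst possible reward afterwards. For a class of fractal data the cutoff is $\log_\nu\frac{m}{m+2-2\nu}$, and it disappears exactly when $\nu\ge1+m/2$. In particular, the factor $\beta_n^T$ in the known error bound is a property of the method. We also show that a larger ridge parameter restores consistency for every bounded continuous kernel, and that no calibrated model extends the horizon beyond order $\log n$ in general.

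## 1 Introduction

A lower bound on a policy's return is useful only if it eventually lets good policies pass. HAMBO (Rothfuss et al., 2023) computes such a bound by letting an adversary choose each transition within $\beta_n$ posterior standard deviations of a learned model. Its known error bound at horizon $T$ contains the factor $\beta_n^T$, as do earlier guarantees for hallucinated control (Curi et al., 2020). Consistency was therefore established only when $\beta_n$ is polylogarithmic in the sample size $n$, which excludes Matérn kernels.

It is tempting to blame this factor on a loose Lipschitz argument. We ask whether the adversary can realize it: *is there a horizon beyond which no amount of data makes HAMBO accurate?*

The answer depends on the *geometry of the data*. If the visited states form a thin set, the adversary can use its small initial freedom to step off that set. There the model is less certain, so the next step can be longer. Eventually the adversary can place the state wherever it likes.

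We determine when this happens and identify the resulting limit of HAMBO (Theorem 3.2). We show that the factor $\beta_n^T$ is attained, also for the RBF kernel (Theorem 3.3). We then give a model that is consistent at every fixed horizon (Theorem 4.1) and show that the horizon it supports has the best possible order (Theorem 4.2). The negative results hold for all systems with the stated geometry.

## 2 Problem Setting

States lie in $\mathbb R^{d_s}$ and actions in a compact subset of $\mathbb R^{d_a}$. Write $x=(s,a)$ and $d=d_s+d_a$. The dynamics are
$$s_{t+1}=f(x_t)+\epsilon_t,$$
where the noise is i.i.d., centered and bounded, with known law. We use bounded noise because the consistency theorem of Rothfuss et al. requires compactly supported occupancy measures, which nondegenerate Gaussian noise rules out for $T\ge2$.

Each $f_j$ lies in the RKHS of a continuous kernel $k$ on $\mathbb R^d$ with $k(x,x)\le1$. We are given strict upper bounds $B\ge2$ on the norms $\|f_j\|_k$ and $R$ on the sub-Gaussian parameters of the noise coordinates. Matérn and RBF kernels have unit variance, and Matérn kernels have smoothness $\nu>1$.

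The evaluation policy is $a_t=\pi_e(s_t,\zeta_t)$, with i.i.d. $\zeta_t$ and $\pi_e$ uniformly Lipschitz in $s$. A *reward* is a Lipschitz function $r$ with values in $[0,1]$. The return is $J=\sum_{t=1}^T\mathbb E\,r(x_t)$.

The data consist of $N$ i.i.d. behavior trajectories of fixed length $H$, giving $n=NH$ transitions. Let $\rho_b$ be the average law of the $H$ inputs of a trajectory. Its support $X$ is compact. Unless stated otherwise, we assume coverage.

**Assumption 2.1 (Coverage).** For some constant $\kappa$, the law of $x_t$ under $\pi_e$ is at most $\kappa\rho_b$ for $0\le t<T$.

A *model* maps the data to axis-parallel boxes $\mathcal B(x)\subset\mathbb R^{d_s}$. It is *calibrated* if, for every $f$ obeying the norm bound, $f(x)\in\mathcal B(x)$ for all $x$ with probability at least $1-\delta$. The HAMBO estimate is
$$\tilde J_n=\inf\{J_{\tilde f}:\ \tilde f(x)\in\mathcal B(x)\text{ for all }x\},$$
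where $J_{\tilde f}$ is the return under measurable dynamics $\tilde f$. We call such $\tilde f$ *admissible*. An adversary with unlimited boxes would reduce the expected reward of each step to
$$r_*=\inf_z\ \mathbb E\,r\big(z+\epsilon,\pi_e(z+\epsilon,\zeta)\big).$$

The *GP model* uses $\mathcal B(x)=\mu_n(x)+\beta_n\sigma_n(x)[-1,1]^{d_s}$. Here $\mu_n$ and $\sigma_n$ are the posterior mean and standard deviation with ridge parameter $\lambda>0$, and
$$\beta_n=B+R\sqrt{\frac{2\gamma_n+2\log(d_s/\delta)}{\lambda}},\qquad \gamma_n=\max_{x_1,\dots,x_n\in X}\tfrac12\log\det(I+K_n/\lambda),$$
with $K_n$ the kernel matrix. For fixed $\lambda$, this is the multiplier of Rothfuss et al. up to a constant factor. Maximizing over a domain larger than $X$ would only widen the boxes.

**Definition 2.2 (Dimension).** A compactly supported measure $\rho$ has *dimension* $m>0$ if, for $0<u\le1$, its support is covered by $Cu^{-m}$ balls of radius $u$ and every ball of radius $u$ has mass at most $Cu^m$. It is *$m$-regular* if, in addition, such balls centered in the support have mass at least $cu^m$.

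Positive constants $c,C$ may depend on the problem, but never on $n$. They depend on $T$ only in statements for a fixed horizon.

## 3 The Critical Horizon of GP-Based HAMBO

In this section, $\lambda$ and $\delta$ are fixed. We distinguish three geometries. "States in the data" includes successor states.

**Definition 3.1 (Data geometry).** The data are

- *constrained* if all states in the data lie almost surely in $M=\{\phi=0\}$, where $\phi$ is $C^\infty$ and $\nabla\phi\ne0$ on $M$;
- *fractal* if $\rho_b$ is $m$-regular with $m>d-1$, and all states in the data lie almost surely in the support $M$ of an $m_s$-regular measure with $m_s<d_s$;
- *solid* if $\rho_b$ is $d$-regular and the boundary of $X$ has zero volume.

Conservation laws produce constrained data. So does encoding an angle by its sine and cosine. In the first two cases, let $D(s)=\min\{1,\operatorname{dist}(s,M)\}$.

### 3.1 The Limit of HAMBO with Matérn Kernels

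**Theorem 3.2 (Critical horizon).** *Let $k$ be Matérn-$\nu$, let $\rho_b$ have dimension $m$, and fix $T$. Define $\tau$ as follows.*

| Data | Critical horizon $\tau$ |
|---|---|
| constrained | $2\nu/m$ |
| fractal, $\nu<1+m/2$ | $\log_\nu\dfrac{m}{m+2-2\nu}$ |
| fractal, $\nu\ge1+m/2$ | $\infty$ |
| solid, $\nu>d/2$ | $\infty$ |

*(a) $\tilde J_n\to J$ in probability for every reward if and only if $T<\tau$.*

*(b) If $\tau\notin\{1,\dots,T\}$, then for every reward, in probability,*
$$\tilde J_n\ \longrightarrow\ \sum_{1\le t\le T,\ t<\tau}\mathbb E\,r(x_t)\ +\sum_{1\le t\le T,\ t>\tau}r_*.$$

*(c) Set $p=1$ for constrained data and $p=\nu$ for fractal data. Let*
$$h=n^{-1/(2\nu+m)},\qquad \alpha_1=\nu-\tfrac m2,\qquad \alpha_{t+1}=p\alpha_t-\tfrac m2,\qquad \bar\alpha_t=\min_{j\le t}\alpha_j.$$
*In these two cases, $|J-\tilde J_n|=O_P(\min\{1,h^{\bar\alpha_T}\})$ for every reward. For the reward $1-D$, this is the exact order in probability.*

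The recursion describes the escape. Near the data, $\sigma_n$ has order $h^\nu$, while $\beta_n\asymp h^{-m/2}$. At distance $D$ from the data, $\sigma_n\gtrsim D^p$ for every $n$. The adversary can thus turn a distance $h^{\alpha_t}$ into $\beta_nh^{p\alpha_t}\asymp h^{\alpha_{t+1}}$. It gains full control when the exponent becomes negative.

The critical horizon does not depend on the stability of $f$, the noise level or the coverage constant. A constraint makes the regression problem easier, since it lowers the dimension, yet it can turn an infinite critical horizon into a finite one.

### 3.2 The Factor $\beta_n^T$ Is Attained

The next result allows $T$ to grow with $n$. Given the data, let
$$\bar\sigma_n=\int\sigma_n\,d\rho_b,\qquad \underline\sigma_n=\big(\mathbb E_{x_0}\,\sigma_n(x_0)^{-2}\big)^{-1/2}.$$

**Theorem 3.3 (Two-sided error bound).** *Let the data be constrained. Let $k$ be Matérn, or let $k$ be RBF and $\phi$ a polynomial. For the reward $1-D$, with probability tending to one uniformly in $T$,*
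$$c\min\{1,(c\beta_n)^T\underline\sigma_n\}\ \le\ J-\tilde J_n\ \le\ (C\beta_n)^T\bar\sigma_n.$$

The upper bound is essentially Theorem 3.5 of Rothfuss et al. The lower bound shows that its power of $\beta_n$ cannot be reduced in general.

For the RBF kernel, $\log\beta_n\asymp\log\log n$, and both uncertainty terms are $n^{-1/2}$ up to logarithmic factors. Hence the error vanishes for $T\le c\log n/\log\log n$ and stays bounded away from zero for $T\ge C\log n/\log\log n$.

## 4 HAMBO with Other Calibrated Models

The collapse is driven by the growth of $\beta_n$. A larger ridge parameter keeps this multiplier bounded.

**Theorem 4.1 (Universal consistency).** *Use the GP boxes with $\lambda=\sqrt n$ and the constant multiplier $\beta=B+R\sqrt{1+2\log(d_s/\delta)}$. This model is calibrated, and the following hold.*

*(a) For every continuous kernel with $k(x,x)\le1$ and every fixed $T$, $\tilde J_n\to J$ almost surely. Coverage may be weakened to $x_t\in X$ almost surely for $t<T$.*

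*(b) If $k$ is Matérn-$\nu$ and $\rho_b$ has dimension $m$, then, with $C$ independent of $B$,*
$$\mathbb E|J-\tilde J_n|\le(CB)^Tn^{-\nu/(4\nu+2m)}.$$

Part (a) needs neither the information-gain condition nor the kernel smoothness of Theorem 3.8 of Rothfuss et al. Part (b) gives consistency for $T\le c\log n/\log B$. On constrained data and for large $B$, no model improves this order.

**Theorem 4.2 (A limit for all models).** *Let $k$ be Matérn-$\nu$, let the data be constrained, and let $\rho_b$ have dimension $m$. Fix a reward and $\varepsilon>0$. For all sufficiently large $B$ and $n$, every calibrated model satisfies, for all $T$,*
$$\mathbb E\tilde J_n\le\Big\lceil\Big(\frac{4\nu}m+2\Big)\frac{\log n}{\log B}\Big\rceil+T(r_*+4\delta+\varepsilon).$$

This holds even if the model knows the behavior policy and that policy equals $\pi_e$.

## 5 Illustrative Examples

Both examples are on-policy and start from the stationary law, so $\kappa=1$. We cut off $f$ smoothly outside a large ball, which places it in every Matérn RKHS.

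**Two tanks.** Let $s_{t+1}=s_t/2+(a_t+\xi_t)(1,-1)$, with $a_t$ and $\xi_t$ independent and uniform on $[-1,1]$. The two coordinates always sum to zero, $|s_t|\le4\sqrt2$, and $m=2$. Take $r=1$ for $|s|\le6$ and $r=0$ for $|s|\ge7$. Every real trajectory has return $T$. With the Matérn-$5/2$ kernel, however, $\tilde J_n\to\min\{T,2\}$.

**Coin-flip noise.** Let $s_{t+1}=s_t/3\pm1$ with fair signs, and let an independent uniform action affect only the reward. The states fill a Cantor set, so $m=1+\log_32$. For $\nu=3/2$ we get $\tau\approx2.34$. For $\nu=5/2$ we get $\tau=\infty$.

## 6 Related Work

**Hallucinated Control.** Curi et al. (2020) introduced the hallucinated input and the analysis that produces $\beta_n^T$. Rothfuss et al. (2023) adapted both to evaluation. They observed experimentally that the adversary can leave the data at small sample sizes or long horizons. Kakade et al. (2020) avoid the exponential factor under nondegenerate Gaussian noise. Sukhija et al. (2025) obtain improved bounds for a different method, which plans with the mean dynamics and a bonus. We know of no earlier matching lower bound or limit formula for hallucinated control.

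**Compounding Errors.** The closest mechanism we know is that of Simchowitz et al. (2025). In their imitation learning problems, expert data leave part of the dynamics undetermined, and errors grow as $e^{\Omega(T)}$ even in stable systems. In Theorem 3.2, the amplification per step itself grows with $n$. This produces inconsistency at a fixed horizon.

**Kernel Confidence Bounds.** Wang and Zhang (2023) show that polynomially growing optimism makes GP-UCB suboptimal. The growing ridge parameter in Theorem 4.1 is borrowed from the bandit analysis of Whitehouse et al. (2023). Our proofs also use bump functions as in Scarlett et al. (2017), finite-rank approximation as in Vakili et al. (2021), and polynomial inequalities on regular sets as in Jonsson and Wallin (1984).

## 7 Conclusion

When the visited states form a thin set, HAMBO's adversary can amplify vanishing uncertainty into full control. We computed how many steps this takes and how far a different model can postpone it.

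The negative results require degenerate noise, a model that is not told the set $M$, and exact minimization over the adversary. They make no claim about the neural variants of HAMBO. When $\tau\le T$ is an integer, we prove inconsistency but do not identify the limit.

## References

- Y. Abbasi-Yadkori. *Online Learning for Linearly Parametrized Control Problems.* PhD thesis, University of Alberta, 2013.
- D. Bertsekas and S. Shreve. *Stochastic Optimal Control: The Discrete-Time Case.* Academic Press, 1978.
- S. Curi, F. Berkenkamp and A. Krause. Efficient model-based reinforcement learning through optimistic policy search and planning. NeurIPS, 2020.
- A. Jonsson and H. Wallin. *Function Spaces on Subsets of $\mathbb R^n$.* Harwood, 1984.
- S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi and W. Sun. Information theoretic regret bounds for online nonlinear control. NeurIPS, 2020.
- J. Rothfuss, B. Sukhija, T. Birchler, P. Kassraie and A. Krause. Hallucinated adversarial control for conservative offline policy evaluation. UAI, 2023.
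- J. Scarlett, I. Bogunovic and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. COLT, 2017.
- M. Simchowitz, D. Pfrommer and A. Jadbabaie. The pitfalls of imitation learning when actions are continuous. arXiv:2503.09722, 2025.
- N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. ICML, 2010.
- B. Sukhija, L. Treven, C. Sferrazza, F. Dörfler, P. Abbeel and A. Krause. SOMBRL: Scalable and optimistic model-based RL. NeurIPS, 2025.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
- S. Vakili, K. Khezeli and V. Picheny. On information gain and regret bounds in Gaussian process bandits. AISTATS, 2021.
- W. Wang and X. Zhang. On the suboptimality of GP-UCB under polynomial effective optimism. arXiv:2312.01386, 2023.
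- J. Whitehouse, Z. S. Wu and A. Ramdas. On the sublinear regret of GP-UCB. arXiv:2307.07539, 2023.

## A Proofs and Derivations

We bound $\tilde J_n$ only by measurable quantities, so probabilities involving it may be read as outer probabilities. Open balls are denoted by $U(x,u)$, and the data inputs by $x^1,\dots,x^n$.

### A.1 Known Results for Kernel Methods

The posterior variance satisfies
$$\sigma_n^2(x)=\sup_{g\ne0}\frac{g(x)^2}{\|g\|_k^2+\lambda^{-1}\sum_ig(x^i)^2}.\tag{1}$$
Hence discarding data increases $\sigma_n$, and $|\sigma_n(x)-\sigma_n(y)|\le d_k(x,y):=\|k(x,\cdot)-k(y,\cdot)\|_k$. For RBF and Matérn kernels with $\nu>1$, $d_k(x,y)\le C|x-y|$.

We use the self-normalized bound of Abbasi-Yadkori (2013); see also Whitehouse et al. (2023, Theorem 1). For predictable inputs and $R_0$-sub-Gaussian noise coordinates, with probability at least $1-\delta'$, for all $x$ and $j$,
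$$|f_j(x)-\mu_{n,j}(x)|\le\Big(\|f_j\|_k+R_0\sqrt{\tfrac{\log\det(I+K_n/\lambda)+2\log(d_s/\delta')}{\lambda}}\Big)\sigma_n(x).\tag{2}$$
Our inputs are predictable when listed trajectory by trajectory.

**Lemma A.1 (Centering the boxes).** *In Section 3, there is $\theta>0$ such that, on events $E_n$ of probability tending to one, for all $x$,*
$$f(x)+\theta\beta_n\sigma_n(x)[-1,1]^{d_s}\subset\mathcal B(x)\subset f(x)+2\beta_n\sigma_n(x)[-1,1]^{d_s}.$$

*Proof.* Choose $\theta\in(0,1/2)$ so that $\|f_j\|_k\le(1-\theta)B$ and (2) holds with $R_0=(1-2\theta)R$. Apply (2) with $\delta'=\delta e^{-c\gamma_n}$, where $1+c=(1-\theta)^2/(1-2\theta)^2$. This gives $|f-\mu_n|_\infty\le(1-\theta)\beta_n\sigma_n$, which implies both inclusions. Finally, $\gamma_n\ge\frac12\log(1+n/\lambda)\to\infty$. ∎

Choose one input from each trajectory, at a uniformly random time. This gives i.i.d. points $y_1,\dots,y_N\sim\rho_b$. Let $v_j\le1$ be the posterior variance at $y_j$ given its predecessors. The chain rule for determinants gives
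$$\sum_j\frac{v_j}{1+\lambda}\le\sum_j\log(1+v_j/\lambda)\le2\gamma_n.$$
Since $\mathbb Ev_j\ge\mathbb E\int\sigma_n^2d\rho_b$, we obtain
$$\mathbb E\int\sigma_n^2\,d\rho_b\le2H(1+\lambda)\gamma_n/n.\tag{3}$$

Next, suppose $|\tilde f-f|_\infty\le b\sigma_n$ everywhere, with $b\ge1$. As in Curi et al. (2020), run $f$ and $\tilde f$ with the same initial state, noise and policy randomness. Then $e_t=|\tilde x_t-x_t|$ satisfies $e_0=0$ and
$$e_{t+1}\le C\big(d_k(\tilde x_t,x_t)+b\,\sigma_n(\tilde x_t)\big).\tag{4}$$
If $d_k$ is Lipschitz, this gives $e_{t+1}\le Cb(e_t+\sigma_n(x_t))$. By coverage, uniformly over such $\tilde f$,
$$\mathbb E[e_t\mid\text{data}]\le(Cb)^t\bar\sigma_n,\qquad |J_{\tilde f}-J|\le(Cb)^T\bar\sigma_n.\tag{5}$$

### A.2 The Escaping Adversary

The adversary moves before the noise is drawn, so the noise might return the state to $M$. We control this through a negative moment of the distance.

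**Lemma A.2 (Escape).** *Let the data be constrained or fractal, and let $\varepsilon>0$. There are $q\in(0,1/2]$, constants $A,Z\ge1$ and a compact set $\mathcal K$ with the following property. For every Borel $w\ge0$ there is $\tilde f$ with $|\tilde f-f|_\infty\le w$ whose trajectory stays in $\mathcal K$ and, with $w_t=w(\tilde x_t)$, satisfies*
$$\mathbb E[D(\tilde s_{t+1})^{-q}\mid\tilde x_t]\le A(1+w_t^{-q}),\tag{6}$$
$$\mathbb E[r(\tilde x_{t+1})\mid\tilde x_t]\le r_*+\varepsilon+\mathbf 1\{w_t<Z\}.\tag{7}$$
*If moreover $w(s,a)\ge\Lambda D(s)$ on $\mathcal K$ and $\varrho:=A\Lambda^{-q}\le1/2$, then*
$$\mathbb E[w_t^{-q}\mid x_0]\le\varrho^tw_0^{-q}+2\varrho.\tag{8}$$

*Proof.* In the constrained case put $m_s=d_s-1$. Let $Q$ be a cube of half-width $v\le1$, centered in a fixed bounded set. For $u\le v$, the part of $M$ within distance $v$ of $Q$ is covered by $C(v/u)^{m_s}$ balls of radius $u$. For a hypersurface, this holds because its compact pieces lie in finitely many Lipschitz graphs. For a regular measure, it follows by comparing the masses of disjoint balls of radius $u/2$ with the mass $O(v^{m_s})$ of a ball containing them.

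A uniform point $Y\in Q$ therefore satisfies $\mathbb P(D(Y)<u)\le C(u/v)^{d_s-m_s}$. With $q=\min\{1,d_s-m_s\}/2$, integration gives $\mathbb ED(Y)^{-q}\le Cv^{-q}$.

Define $\Psi(y)=\mathbb ED(y+\epsilon)^{-q}$. Since the noise is bounded, Fubini's theorem shows that the average of $\Psi$ over $Q$ is at most $Cv^{-q}$. In particular, $\Psi$ is finite almost everywhere. The function minimized in the definition of $r_*$ is continuous, so it has an $\varepsilon$-minimizer $z$ with $\Psi(z)<\infty$.

Let $Z=1+\sup_x|z-f(x)|_\infty$, which is finite because $f$ is bounded. Define $\tilde f$ as follows.

- If $w(x)\ge Z$, set $\tilde f(x)=z$.
- Otherwise, let $\tilde f(x)$ minimize $\Psi$ over $f(x)+\min\{1,w(x)\}[-1,1]^{d_s}$.

By Fatou's lemma, $\Psi$ is lower semicontinuous. A jointly lower semicontinuous function minimized over a compact set has a Borel minimizer (Bertsekas and Shreve, 1978, Proposition 7.33). Thus $\tilde f(x)$ can be chosen as a Borel function of $(f(x),w(x))$.

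All values of $\tilde f$ lie in a bounded set independent of $w$, which gives $\mathcal K$. A minimum is at most an average, which gives (6) once $A\ge\Psi(z)$ is large enough. The choice of $z$ gives (7). Under the last hypothesis, (6) implies $\mathbb E[w_{t+1}^{-q}\mid\tilde x_t]\le\varrho(1+w_t^{-q})$. Iterating proves (8). ∎

### A.3 Uncertainty On and Off the Data

The Matérn spectral density satisfies $S(\omega)\asymp(1+|\omega|)^{-2\nu-d}$, and its RKHS is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$. Fix a smooth $\psi$ supported in $U(0,1)$, with $0\le\psi\le1$ and $\psi(0)=1$. By scaling, $\psi_{x,u}=\psi((\cdot-x)/u)$ satisfies
$$\|\psi_{x,u}\|_k\le Cu^{-\nu}\qquad(0<u\le1).\tag{9}$$

**Lemma A.3 (Uncertainty off the data).** *Under the hypotheses of Theorem 3.3, for each compact $\mathcal K$ there is an RKHS function $g$ that vanishes on $X$ and satisfies $|g(s,a)|\ge D(s)$ on $\mathcal K$. Hence $\sigma_n\ge cD$ on $\mathcal K$. For fractal data and a Matérn kernel, $\sigma_n\ge cD^\nu$ everywhere.*

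*Proof.* Since $\nabla\phi\ne0$ on $M$, we have $|\phi|\ge cD$ on compact sets. For the Matérn kernel, take a large multiple of $\phi$ times a smooth cutoff equal to one on $\mathcal K$. For the RBF kernel, take a large multiple of $\phi(s)k(0,x)$. This is a finite combination of derivatives of $k(y,x)$ in $y$ at $0$, so it lies in the RKHS. Now apply (1).

For the last claim, apply (1) and (9) to $\psi_{x,D(s)}$, which vanishes on $X$. ∎

For upper bounds, fix an integer $\ell>\nu$. If $u\le1$ and $|x-y|\le2u$, then
$$\int\Big|e^{i\omega\cdot x}-\mathbf 1_{|\omega|\le1/u}\,e^{i\omega\cdot y}\sum_{j<\ell}\frac{(i\omega\cdot(x-y))^j}{j!}\Big|^2S(\omega)\,d\omega\le Cu^{2\nu}.\tag{10}$$
Indeed, the squared modulus is at most $C\min\{1,(u|\omega|)^{2\ell}\}$.

Every RKHS function has the form $g(x)=\int\hat g(\omega)e^{i\omega\cdot x}S(\omega)d\omega$ with $\|\hat g\|_{L^2(S)}=\|g\|_k$. By (10) and Cauchy–Schwarz, there is a polynomial $P$ of degree less than $\ell$ with
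$$|g(x)-P(x)|\le Cu^\nu\|g\|_k\qquad(|x-y|\le2u).\tag{11}$$

**Lemma A.4 (Uncertainty on the data).** *Let $k$ be Matérn-$\nu$ and let $\rho_b$ have dimension $m$. Uniformly in $\lambda>0$, $\gamma_n\le C(n/\lambda)^{m/(2\nu+m)}$. For fixed $\lambda$,*
$$\beta_n\asymp h^{-m/2},\qquad \mathbb E\bar\sigma_n\le Ch^\nu,\qquad \sup_x\mathbb E\,\sigma_n(x)^{-2}\le Ch^{-2\nu}.$$

*Proof.* For any $n$ points $x\in X$, the kernel matrix is the Gram matrix of the functions $e^{i\omega\cdot x}$ in $L^2(S)$. Cover $X$ by $Cu^{-m}$ balls of radius $u$. By (10), all these functions lie within $Cu^\nu$ of a subspace of dimension $Cu^{-m}$.

The decreasing eigenvalues $\lambda_i$ of the matrix therefore satisfy $\sum_{i>j}\lambda_i\le Cnj^{-2\nu/m}$. For bounded $j$, this follows instead from the trace being $n$. Since $j\lambda_{2j}\le\sum_{i>j}\lambda_i$, we get $\lambda_i\le Cni^{-1-2\nu/m}$. Thus
$$2\gamma_n\le\int_0^\infty\log\big(1+C(n/\lambda)v^{-1-2\nu/m}\big)\,dv=C'(n/\lambda)^{m/(2\nu+m)}.$$

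Now fix $\lambda$ and note that $nh^m=h^{-2\nu}$. The bound on $\bar\sigma_n$ follows from (3). Applying (1) to $\psi_{x,h}$ gives
$$\mathbb E\,\sigma_n(x)^{-2}\le Ch^{-2\nu}+n\rho_b(U(x,h))/\lambda\le Ch^{-2\nu}.$$
Jensen's inequality then gives $\mathbb E\sigma_n^2(x)\ge ch^{2\nu}$, so (3) yields $\gamma_n\ge ch^{-m}$. This determines the order of $\beta_n$. ∎

**Lemma A.5 (Uncertainty near regular data).** *Let $k$ be Matérn-$\nu$, let $\lambda$ be fixed, and let $\rho_b$ be $m$-regular with $m>d-1$. With probability tending to one,*
$$\sigma_n(x)\le C\big(h+\operatorname{dist}(x,X)\big)^\nu\qquad\text{for all }x.$$

*Proof.* For $y\in X$ and $u\le1$, let $V(x)$ be the vector of monomials of degree less than $\ell$ in $(x-y)/u$. We claim that, uniformly in $y$ and $u$,
$$\int_{U(y,u)}VV^\top d\rho_b\succeq cu^mI.\tag{12}$$
Otherwise, rescale the restricted measures to the unit ball, divide them by $u^m$, and pass to a weakly convergent subsequence along which the smallest eigenvalue tends to zero. The limit has positive mass, gives mass at most $Cv^m$ to balls of radius $v$, and is carried by the zero set of a nonzero polynomial. That set has Hausdorff dimension at most $d-1<m$, a contradiction.

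We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). If independent positive semidefinite $j\times j$ matrices have norm at most $L$ and their sum has mean at least $\mu I$, then the sum is at least $\mu I/2$ except with probability $je^{-\mu/(8L)}$. Apply this and the scalar Chernoff bound to the i.i.d. points $y_i$ of Section A.1. With failure probability at most $Ce^{-cNu^m}$,
$$\sum_{y_i\in U(y,u)}V(y_i)V(y_i)^\top\succeq cNu^mI,\qquad\#\{i:y_i\in U(y,u)\}\le CNu^m.\tag{13}$$
Take all radii $u=2^jh\le1$ with $j\ge0$, and all $y$ in a minimal $u$-net of $X$. There are $O(h^{-m})$ such balls, and $Nu^m\ge h^{-2\nu}/H$. So (13) holds for all of them with probability tending to one.

If $h+\operatorname{dist}(x,X)>1/2$, the lemma follows from $\sigma_n\le1$. Otherwise, choose one of these balls with $u\asymp h+\operatorname{dist}(x,X)$ and $|x-y|\le2u$. Let $g$ have denominator one in (1), and take $P$ from (11). By (13),
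$$cNu^mP(x)^2\le\sum_{y_i\in U(y,u)}P(y_i)^2\le2\lambda+CNu^{m+2\nu}.$$
Since $u\ge h$, we have $1/(Nu^m)\le Hu^{2\nu}$. Hence $|P(x)|\le Cu^\nu$, and (11) gives $|g(x)|\le Cu^\nu$. ∎

### A.4 Proof of Theorem 3.2

**The exponents.** For constrained data, $\alpha_t=\nu-tm/2$. For fractal data,
$$\alpha_t=\alpha^*-\nu^t(\alpha^*-1),\qquad\alpha^*=\frac m{2(\nu-1)}.$$
If $\nu\ge1+m/2$, the latter sequence is positive and nondecreasing. Otherwise it decreases and crosses zero at $t=\tau$. For both geometries, $\alpha_t$ and $\bar\alpha_t$ thus have the sign of $\tau-t$.

**No adversary escapes early.** Work on $E_n$, where (4) and (5) hold with $b=2\beta_n$. We show that, uniformly over admissible $\tilde f$,
$$\mathbb E[e_t\mid\text{data}]=O_P(h^{\bar\alpha_t})\qquad(1\le t\le T).\tag{14}$$
For constrained data this follows from (5) and Lemma A.4. For fractal data, $\operatorname{dist}(\tilde x_t,X)\le e_t$ for $t<T$. On the event of Lemma A.5, (4) becomes
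$$e_{t+1}\le C\big(e_t+h^{\alpha_1}+h^{-m/2}e_t^\nu\big).$$
Since $\nu\bar\alpha_t-m/2=\min_{2\le j\le t+1}\alpha_j$, induction gives $e_t\le Ch^{\bar\alpha_t}$. Rewards are bounded and Lipschitz, so (14) proves the upper bound in (c).

For solid data, coverage places $x_0,\dots,x_{T-1}$ in the interior of $X$ almost surely. Consider the event that their distances from the complement of $X$ all exceed $u>0$. As long as $e_t<u$, we have $\tilde x_t\in X$, and Lemma A.5 gives $e_{t+1}\le C(e_t+h^{\nu-d/2})$. For large $n$, induction yields $e_t\le Ch^{\nu-d/2}$ for all $t\le T$. Letting $n\to\infty$ and then $u\to0$ proves (a) and (b) for solid data.

**One adversary escapes on time.** Apply Lemma A.2 with $w=\theta\beta_n\sigma_n$. The resulting $\tilde f$ is admissible on $E_n$. Under the joint law of the data and its trajectory, we claim that for each $t\ge1$,
$$w_{t-1}^{-1}=O_P(\beta_n^{-1}+h^{-\alpha_t}),\qquad D(\tilde s_t)^{-1}=O_P(1+h^{-\alpha_t}).\tag{15}$$
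The first bound holds at $t=1$ by Lemma A.4, since $x_0$ is independent of the data. At each $t$, the first bound implies the second by (6) and the conditional Markov inequality. Lemma A.3 then gives
$$w_t^{-1}\le C\beta_n^{-1}D(\tilde s_t)^{-p}=O_P\big(\beta_n^{-1}+h^{m/2-p\alpha_t}\big),$$
which is the first bound at $t+1$. This proves (15).

**The exact rate.** For the reward $1-D$, coverage gives $s_t\in M$ for $1\le t\le T$, so $J=T$. On $E_n$ we therefore have $J-\tilde J_n\ge\mathbb E[D(\tilde s_t)\mid\text{data}]$ for each such $t$. Choose $t$ with $\alpha_t=\bar\alpha_T$, and put $v_n=\min\{1,h^{\bar\alpha_T}\}$. For any $u>0$,
$$\mathbb P\big(\mathbb E[D(\tilde s_t)\mid\text{data}]<uv_n/2\big)\le2\,\mathbb P\big(D(\tilde s_t)<uv_n\big).$$
By (15), the right side tends to zero as $u\to0$, uniformly for large $n$. This completes (c). Part (a) follows from the sign of $\bar\alpha_T$.

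**The limit.** For $t<\tau$, (14) shows that the expected reward at step $t$ converges to $\mathbb E\,r(x_t)$, uniformly over admissible adversaries. At every step, every adversary has expected reward at least $r_*$.

For $t>\tau$, (15) shows that $w_{t-1}\to\infty$ in probability. By (7), our adversary has expected reward at most $r_*+\varepsilon+o_P(1)$ at all these steps simultaneously. Since $\varepsilon$ is arbitrary, (b) follows. ∎

### A.5 Proof of Theorem 3.3

Work on $E_n$ and condition on the data. The upper bound is (5).

For the lower bound, apply Lemma A.2 with $w=\theta\beta_n\sigma_n$. By Lemma A.3, we may take $\Lambda=c\beta_n$. Then $\varrho=(c'\beta_n)^{-q}\le1/2$ for large $n$. Jensen's inequality gives $\mathbb Ew_0^{-q}\le(\theta\beta_n\underline\sigma_n)^{-q}$. By (6) and (8),
$$\mathbb ED(\tilde s_T)^{-q}\le A\Big(2+\big((c'\beta_n)^{T-1}\theta\beta_n\underline\sigma_n\big)^{-q}\Big).$$
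The result follows from $J-\tilde J_n\ge\mathbb ED(\tilde s_T)\ge(\mathbb ED(\tilde s_T)^{-q})^{-1/q}$. ∎

For the RBF consequence, $\frac12\log(1+n/\lambda)\le\gamma_n\le C\log^{d+1}n$, where the upper bound is from Srinivas et al. (2010). Taking $g=k(x,\cdot)$ in (1) gives $\sigma_n^2\ge\lambda/(\lambda+n)$. Finally, (3) gives $\bar\sigma_n=O_P(\sqrt{\gamma_n/n})$, and coverage gives $\underline\sigma_n\le\kappa\bar\sigma_n$.

### A.6 Proof of Theorem 4.1

We have $\log\det(I+K_n/\lambda)\le n/\lambda=\lambda$, so (2) gives calibration. With $\delta'=\delta e^{-\sqrt n}$, it also gives $|f-\mu_n|_\infty\le2\beta\sigma_n$. Hence, except with probability $e^{-\sqrt n}$, every admissible $\tilde f$ satisfies $|\tilde f-f|_\infty\le3\beta\sigma_n$. By Borel–Cantelli, this holds almost surely for all large $n$.

(a) Let $\varpi(u)=\sup\{d_k(x,y):x\in X,\ |x-y|\le u\}$. By continuity and compactness, $\varpi(u)\to0$ as $u\to0$.

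Suppose $j$ data inputs lie within distance $u$ of $x\in X$. Any $g$ with denominator one in (1) has modulus at most $\sqrt{\lambda/j}$ at one of them. Thus
$$\sigma_n(x)\le\varpi(u)+\sqrt{\lambda/j}.$$
Cover $X$ by finitely many balls of radius $u/2$ centered in $X$. By the strong law, each eventually contains a fixed positive fraction of the data. Since $\lambda/n\to0$ and $u$ is arbitrary, $\sup_X\sigma_n\to0$ almost surely.

As $x_t\in X$ for $t<T$, (4) gives
$$e_{t+1}\le C\beta\big(\varpi(e_t)+\sup_X\sigma_n\big).$$
By induction, $e_t\to0$ for $t\le T$, uniformly over adversaries and trajectories. This proves (a).

(b) By (3) and Lemma A.4, $\mathbb E\bar\sigma_n\le Cn^{-\nu/(4\nu+2m)}$. Apply (5) with $b=3\beta\le CB$. The exceptional event contributes at most $Te^{-\sqrt n}$, which the stated bound absorbs. ∎

### A.7 Proof of Theorem 4.2

Let $B>2\max_j\|f_j\|_k$. Let $w(x)$ be the half-width of the largest cube centered at $f(x)$ inside $\mathcal B(x)$, or zero if there is none.

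Fix $g$ with $\|g\|_k\le B/2$. Generate data from $f$ and from $f\pm g\,(1,\dots,1)$ using the same randomness. The three datasets coincide whenever $g$ vanishes at all inputs of the first. A box containing two opposite corners of a cube contains the cube. Calibration therefore gives
$$\mathbb P\big(f(x)+|g(x)|[-1,1]^{d_s}\subset\mathcal B(x)\ \text{for all }x\big)\ge1-2\delta-n\rho_b(g\ne0).\tag{16}$$

We use (16) twice. First, take $\mathcal K$ from Lemma A.2 and rescale the function of Lemma A.3 to norm $B/2$. This gives an event $F$ of probability at least $1-2\delta$ on which $f$ is admissible and $w\ge cBD$ on $\mathcal K$.

Second, take $g=cu^\nu\psi_{x,u}$ with $u=n^{-2/m}$. By (9), its norm is at most one for small $c$. Also, $n\rho_b(g\ne0)\le C/n$. Integrating (16) over $x=x_0$ gives
$$\mathbb P\big(w(x_0)<cn^{-2\nu/m}\big)\le2\delta+C/n.$$

On $F$, the adversary of Lemma A.2 for this $w$ is admissible. For large $B$, the ratio $\varrho=A(cB)^{-q}$ satisfies $\varrho\le\min\{1/2,B^{-q/2}\}$ and $2Z^q\varrho\le\varepsilon$. Let $t_n=\lceil(4\nu/m+2)\log n/\log B\rceil$. If $F$ holds and $w(x_0)\ge cn^{-2\nu/m}$, then (8) and Markov's inequality give, for $t\ge t_n$,
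$$\mathbb P(w_t<Z\mid\text{data},x_0)\le Z^q\big(CB^{-qt/2}n^{2q\nu/m}+2\varrho\big)\le Cn^{-q}+\varepsilon.$$

Bound the reward by one during the first $t_n$ steps and on the two exceptional events. Use (7) otherwise. This yields
$$\mathbb E\tilde J_n\le t_n+T\big(r_*+4\delta+2\varepsilon+Cn^{-q}\big).$$
Replacing $\varepsilon$ by $\varepsilon/3$ and taking $n$ large completes the proof. ∎
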